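# Tight Convergence Rates for Asynchronous Decentralized Learning with Model Fragmentation under Arbitrary Link Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

DivShare (Biswas et al., 2025) is an asynchronous decentralized learning algorithm in which nodes send model fragments to random peers and average whatever arrives. Its non-convex convergence guarantee requires a balance between straggling and communication, which for logarithmic fan-out admits only $O(\log^2 n)$ stragglers among $n$ nodes. The leading term of that guarantee also does not improve with $n$. We remove the balance condition. For every matrix of link delays, DivShare started from a common model converges with leading term $\sqrt{L\Delta(\sigma^2+\zeta^2/J)/(nK)}$ after $K$ rounds with fan-out $J$. The speedup is therefore linear, and delays enter only lower-order terms, through their mean and their root mean square $\tau$. We prove matching lower bounds for the first two terms of our rate, for every delay matrix. The last term grows as $J\tau^3/K$, and a limit-cycle construction shows that this is unavoidable in the worst case. Damping the aggregation reduces it to $\tau/K$ at no communication cost.

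## 1 Introduction

In decentralized learning (DL), nodes train a shared model by alternating local gradient steps with peer-to-peer averaging [1]. Links in a wide-area network differ greatly in speed. A node must therefore either wait for slow peers or average parameters that are out of date.

DivShare [2] takes the second option. Each node cuts its model into fragments, sends each fragment to about $J$ random peers, and never waits. For smooth non-convex losses, Theorem 1 of [2] bounds the average squared gradient norm over $K$ rounds by

$$
O\left(\sqrt{\frac{L\Delta(\sigma^2+\zeta^2)}{K}}+\Big(\frac{nL\Delta\sqrt{\sigma^2\Lambda+\zeta^2\Lambda^2}}{K}\Big)^{2/3}+\frac{L\Delta(n^{-1/2}+\Lambda)}{nK}\right). \tag{1}
$$

Here $\sigma^2$ measures gradient noise, $\zeta^2$ measures data heterogeneity, and $\Lambda$ is a mixing parameter.

This result leaves three questions open. First, it assumes a *straggling-communication balance*, under which fewer than $(J+1)^2$ nodes may straggle. With $n=60$ and $J=6$, as in the experiments of [2], the assumption fails when half of the nodes are late by a single round (Appendix E). Second, the leading term of (1) shows no benefit from adding nodes. Third, no lower bound says what delays really cost. We address all three.

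**Contributions.**

1. We prove that DivShare converges for every delay matrix (Theorem 1). The leading term is smaller than in (1) by a factor of at least $\sqrt n$, and the maximum delay does not appear. The guarantee concerns the models that the nodes actually hold.
2. We show that the first two terms of the rate are tight for every $n$, $J$ and delay matrix (Theorem 2).
3. We show that the factor $J\tau^3$ in the last term is tight in the worst case, and so is our step-size condition. With a step larger by a constant factor, DivShare can cycle forever without any noise or heterogeneity (Theorem 3).
4. We show that damped aggregation replaces $J\tau^3$ by $\tau$. With Theorem 3, this separates the two algorithms.

## 2 Background and preliminaries

### 2.1 Synchronous and asynchronous DL

In synchronous DL, all models averaged in a round have the same age. With uniformly random peers, averaging then preserves the network mean in expectation and contracts disagreement in every round [3]. Both properties fail when links have different delays. Disagreement can persist in the messages in flight and return many rounds later.

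### 2.2 System model

We use the communication model of [2, Sec. 4]. There are $n\ge2$ nodes, and each takes one stochastic gradient step per round. Each fragment is sent to each other node independently with probability $q=J/(n-1)$, where $J\in\{1,\dots,n-1\}$. A fragment needs a fixed number $k_{ji}\ge1$ of rounds to travel from $j$ to $i$.

We call $\tau_{ij}=k_{ji}-1$ the *lag* of the link and set $\tau_{ii}=0$. Lags are arbitrary non-negative integers and need not be symmetric. Their mean and root mean square are

$$
\bar\tau=\frac1{n^2}\sum_{i,j}\tau_{ij},\qquad \tau=\Big(\frac1{n^2}\sum_{i,j}\tau_{ij}^2\Big)^{1/2}\ge\bar\tau .
$$

We assume that the initial window of past models is filled with a common model $x^0$. The description in [2] lets nodes initialize independently, but the framework [4] on which its proof rests also starts from a common model.

## 3 DivShare and its damped variant

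### 3.1 Problem formulation

Node $i$ has a loss $f_i:\mathbb R^d\to\mathbb R$ and holds the model $x_i^k$ in round $k$. The goal is to minimize $F=\frac1n\sum_i f_i$. We measure progress by

$$
\mathcal E_K=\frac1{nK}\sum_{k=0}^{K-1}\sum_{i=1}^n\mathbb E\|\nabla F(x_i^k)\|^2 .
$$

### 3.2 The algorithm

Let $M_{ij}^k\in\{0,1\}^d$ mark the parameters that node $i$ receives from node $j$ at the end of round $k$. The mask $M_{ii}^k$ is all ones. Given a stochastic gradient $g_i^k$ of $f_i$ at $x_i^k$, node $i$ computes

$$
y_i^k=x_i^k-\eta g_i^k,\qquad x_i^{k+1}=(1-\theta)x_i^k+\theta\sum_j w_{ij}^k\odot y_j^{k-\tau_{ij}},\qquad w_{ij}^k=\frac{M_{ij}^k}{\sum_l M_{il}^k}. \tag{2}
$$

Products and quotients are coordinatewise. We set $x_i^k=x^0$ for $k\le0$ and $y_i^k=x^0$ for $k<0$.

The choice $\theta=1$ is **DivShare**. We call the case $0<\theta<1$ **damped DivShare**. It sends the same amount of data.

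We condition throughout on the partitions into fragments, which are chosen independently of everything else. The masks are then independent across $(i,j,k)$, and for $j\ne i$ each coordinate is Bernoulli$(q)$. Coordinates within one mask may be arbitrarily dependent, so every fragment size is covered.

## 4 Convergence analysis

**Notations.** We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, and $A\asymp B$ if this holds in both directions. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ is the Frobenius norm. For $R\sim\mathrm{Bin}(n-1,q)$, let

$$
\alpha_1=\mathbb E\frac1{1+R}=\frac{1-(1-q)^n}{nq},\qquad \alpha=\frac{1-\alpha_1}{n-1},\qquad \beta=\alpha_1-\alpha=\frac{(1-q)\big(1-(1-q)^{n-1}\big)}{J}.
$$

Thus $\alpha_1$ is the expected weight of a node's own model and $\alpha$ is that of a peer. We have $0\le\beta\le\min\{1/J,3/4\}$ (see Lemma 4). Finally, set

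$$
\mu=\frac1{\theta(1-\beta)}+\bar\tau,\qquad \gamma=\frac{\eta}{(1-\beta)\mu},\qquad \hat\sigma^2=\sigma^2+\beta\zeta^2,\qquad \Sigma=\theta\beta(\sigma^2+\zeta^2)+\beta^2\zeta^2 .
$$

The number $\gamma$ is the effective step size of the network.

**Assumption 1 (Objective).** Each $f_i$ is $L$-smooth, and $F(x^0)-\inf F\le\Delta$.

**Assumption 2 (Noise).** Given the past, the errors $\xi_i^k=g_i^k-\nabla f_i(x_i^k)$ are independent across nodes, centered, and have second moment at most $\sigma^2$. The masks of round $k$ are independent of the past and of these errors.

**Assumption 3 (Heterogeneity).** For all $x$, we have $\frac1n\sum_i\|\nabla f_i(x)-\nabla F(x)\|^2\le\zeta^2$.

**Remark 1.** In [2], $\zeta^2$ bounds a sum over the nodes and $\Delta$ bounds the norm of a vector of optimality gaps. With $F$ the average loss, our constants are no larger than theirs. We need no counterpart of their Assumption 4, the balance condition.

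**Theorem 1 (Convergence under arbitrary delays).** *There is an absolute constant $c>0$ with the following property. Let Assumptions 1–3 hold, let the lags be arbitrary, and let either*

- *(a) $\theta=1$ and $\Theta=1+J\tau^3$, or*
- *(b) $0<\theta\le1/(1+6\tau)$ and $\Theta=1/\theta$.*

*If $L\gamma\Theta\le c$, then for all $K\ge1$,*

$$
\mathcal E_K\lesssim\frac{\Delta}{\gamma K}+\frac{L\gamma\hat\sigma^2}{n}+L^2\eta^2\Sigma+\frac{\bar\tau\zeta^2}{K}. \tag{3}
$$

*With a suitable constant step size, DivShare therefore satisfies*

$$
\mathcal E_K\lesssim\sqrt{\frac{L\Delta(\sigma^2+\beta\zeta^2)}{nK}}+\Big(\frac{L\Delta(1+\bar\tau)\sqrt{\beta(\sigma^2+\zeta^2)}}{K}\Big)^{2/3}+\frac{L\Delta(1+J\tau^3)+\bar\tau\zeta^2}{K}, \tag{4}
$$

*and damped DivShare with $\theta=1/(1+6\tau)$ satisfies*

$$
\mathcal E_K\lesssim\sqrt{\frac{L\Delta(\sigma^2+\beta\zeta^2)}{nK}}+\Big(\frac{L\Delta(1+\tau)\sqrt{\Sigma}}{K}\Big)^{2/3}+\frac{L\Delta(1+\tau)+\bar\tau\zeta^2}{K}. \tag{5}
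$$

The proof is in Appendix B.

**Remark 2.** The leading term does not depend on the delays, and slow nodes cause no asymptotic bias. If a fraction $p$ of the nodes send with lag $D$ and the others are on time, then $\bar\tau\le pD$ and $\tau\le\sqrt p\,D$. The bound (1) is stated at a sliding-window average of the models. Our bounds hold there too, up to an additional $O(1/K)$ term (Appendix E).

**Remark 3.** The proof treats (2) as a linear filter driven by the gradients and by the randomness of aggregation. Its mean transfer matrix has Frobenius norm at most one, so at each frequency only one eigenvalue can be close to 1. We locate that eigenvalue by pairing each link with its reverse, and we bound its total effect by a Poisson integral. Only two moments of the lags enter these steps.

## 5 Evaluation of the bound

### 5.1 Comparison with earlier guarantees

| Analysis | Delays allowed | Leading term | Matching lower bound |
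|---|---|---|---|
| EL-Local [3] | none | $\sqrt{L\Delta(\sigma^2+\beta\zeta^2)/(nK)}$ | not given |
| DivShare [2] | balance condition | $\sqrt{L\Delta(\sigma^2+\zeta^2)/K}$ | not given |
| Theorem 1 | any fixed delays | $\sqrt{L\Delta(\sigma^2+\beta\zeta^2)/(nK)}$ | Theorem 2 |

When all lags vanish, (4) is the three-term rate of [3, Th. 1b], with the same $\beta$.

### 5.2 Tightness for every delay matrix

Fix $n$, $J$, the lags and $L,\Delta,\sigma,\zeta$. Let $\mathcal E_K^*$ be the infimum over $\eta>0$ of the supremum of $\mathcal E_K$ over all problems satisfying Assumptions 1–3, with $\theta=1$. This is the worst-case error of DivShare with the best constant step size. Since $\mu\asymp1+\bar\tau$ when $\theta=1$, the first two terms of (4) have the order of

$$
\Psi=\sqrt{\frac{L\Delta\hat\sigma^2}{nK}}+\Big(\frac{L\Delta\mu\sqrt{\beta(\sigma^2+\zeta^2)}}{K}\Big)^{2/3}.
$$

**Theorem 2 (The first two terms are tight).** *There is an absolute constant $C$ such that the following holds for every $n$, $J$ and lag matrix. If $K\ge C(1+\tau)^2$ and $L\Delta\mu/K\le\Psi\le L\Delta$, then $\mathcal E_K^*\gtrsim\Psi$.*

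The proof is in Appendix C. If $\hat\sigma>0$, the conditions hold for all large $K$. When they fail, either the last term of (4) dominates or (4) is no better than the trivial bound $O(L\Delta)$.

### 5.3 The cubic cost of delays

**Theorem 3 (Limit cycles).** *Let $J=n-1$ and $\sigma=\zeta=0$, and let $k_{ji}=D\ge8$ for all $i\neq j$.*

1. *For every $\eta\ge360/(LnD^2)$ there is a problem on $\mathbb R^3$ on which DivShare has $\inf_{k\ge D}\|\nabla F(x_i^k)\|>0$ at every node.*
2. *For all $K\ge K_0(n,D)$, we have $\mathcal E_K^*\asymp L\Delta\,JD^3/K$.*

The proof is in Appendix D. On this network the condition of Theorem 1(a) reads $L\eta\lesssim1/(nD^2)$, so it is sharp up to a constant. Damped DivShare achieves $O(L\Delta D/K)$ here. It thus beats DivShare with its best constant step size by a factor of order $JD^2$.

## 6 Related work

**Synchronous DL.** Epidemic Learning [3] established linear speedup under random peer sampling and identified the parameter $\beta$. Mosaic Learning [5] shows that fragmentation preserves the rate of Epidemic Learning. Neither allows delays.

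**Asynchronous DL.** Fixed delays are usually modeled by adding relay nodes to the graph [6]. Stochastic Gradient Push [7] and DT-GO [8] use this device to analyze SGD with delays, and they correct the resulting imbalance with push-sum weights or estimated stationary weights. In particular, [8] already confines delays to lower-order terms for its own algorithm, through mixing constants of the enlarged graph. RelaySGD [9] averages delayed models along spanning trees, and Wu et al. [10] give delay-independent step sizes for convex problems. Tyurin and Richtárik [11] obtain optimal time complexities with a pivot node and spanning trees, and Tyurin [12] treats bandwidth constraints. Our results concern uncoordinated averaging with random weights. We do not claim optimality among all algorithms.

**Proof techniques.** Virtual iterates come from [13, 14]. Frequency-domain arguments are classical for delayed consensus [15] and for first-order methods [16]. Step 2 of Lemma 5 is a form of Carleman's resolvent inequality. Damping is Krasnosel'skii–Mann relaxation, and related ideas include consensus step sizes [17] and delay-dependent gossip weights [18]. Rotating waves and cubic time scales are familiar in dynamical systems with long delays [19].

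## 7 Final remarks

DivShare needs no balance between straggling and communication, and it keeps a linear speedup under any fixed link delays. Its worst-case transient cost is cubic in the delay, and damping makes it linear.

**Scope of the lower bounds.** Theorem 3 shows that $J\tau^3$ cannot be improved in a bound valid for all $n$. It uses $n=J+1$, so a smaller factor remains possible when $n\gg J$. We do not claim that the term $\bar\tau\zeta^2/K$ is tight.

**Scope of the model.** As in the analysis of [2], delays are fixed and recipients are sampled independently. We do not cover several local steps per round or the queue flushing used in the implementation.

## Appendix A. Table of notations

| Notation | Definition |
|---|---|
| $\Pi$ | the averaging matrix $\frac1n\mathbf 1\mathbf 1^\top$ |
| $P$ | the expected weight matrix $\beta I+(1-\beta)\Pi$ |
| $\vartheta$, $b$ | $\theta(1-\beta)\in[\theta/4,\theta]$ and $\beta/(1-\beta)\le4\beta$ |
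| $U(z)$ | the matrix with entries $z^{\tau_{ij}}/n$ |
| $Q(z)$ | $(\Pi-U)/(1-z)$, with entries $\frac1n\sum_{0\le l<\tau_{ij}}z^l$ |
| $\mathcal P(z)$ | $\beta I+(1-\beta)U$, with entries $P_{ij}z^{\tau_{ij}}$ |
| $a(z)$ | $\vartheta z/(1-(1-\vartheta)z)$ |
| $N(z)$, $G(z)$ | $a(I-aU)^{-1}$ and $N-\frac{z}{\mu(1-z)}\Pi$ |
| $\int$ | the average over $z=e^{\mathrm i\omega}$, $\omega\in[-\pi,\pi]$ |
| $[u]^2$ | $\frac1{nK}\sum_{0\le k<K}\sum_i\mathbb E\lVert u_i^k\rVert^2$ |

## Appendix B. Proof of Theorem 1

We bound the variance of one aggregation (Lemma 4), the response of the network (Lemma 5), and the accumulated aggregation noise (Lemma 6). A descent argument then combines them.

In both cases of the theorem, the definitions give

$$
1/\theta\le\mu\le4/\theta+\tau,\qquad \mu+\tau+\theta\mu^2\lesssim\Theta,\qquad \eta\le\gamma\mu. \tag{6}
$$

On the closed unit disc, $|a|\le|z|$ and $\|U\|_F\le1$. We also have

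$$
1-a=\frac{a(1-z)}{\vartheta z},\qquad \int|a|^2=\frac{\vartheta}{2-\vartheta}\le\theta,\qquad\int\|Q\|_F^2=\bar\tau,\qquad N=aI+aNU. \tag{7}
$$

For $\delta>0$ and $r=1/(1+\delta)$, the Bernoulli and Cauchy–Schwarz inequalities give

$$
1-\|rU(r)\|_F^2\ge\frac1{n^2}\sum_{i,j}\frac{\delta(1+\tau_{ij})}{1+\delta(1+\tau_{ij})}\ge\frac{\delta(1+\bar\tau)^2}{1+\bar\tau+\delta(1+\tau)^2}. \tag{8}
$$

### B.1 One aggregation

**Lemma 4.** *Let $w_1,\dots,w_n$ be the weights that node $i$ uses for one coordinate in one round. For $u\in\mathbb R^n$, let $V_i(u)=\sum_jP_{ij}u_j^2-(\sum_jP_{ij}u_j)^2$. Let $s_i^2(u)$ be the variance of $u_j$ for uniformly random $j\ne i$. With $\rho=\min\{2\beta,3/4\}$,*

$$
\frac\beta6\,s_i^2(u)\le\operatorname{Var}\Big(\sum_jw_ju_j\Big)\le\rho\,V_i(u).
$$

**Proof.** If $n=2$, the weights are deterministic and $\beta=0$. Let $n\ge3$. Since $1-q\le\frac{n-2}{n-1}$, we have

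$$
\frac{n-1}{n-2}\beta\le\frac{1-(1-q)^{n-1}}J\le\frac34 .
$$

Hence $\beta\le\frac{n-1}{n-2}\beta\le\rho$.

Let $\bar u$ be the mean of $(u_j)_{j\ne i}$. Given their number $R$, the senders form a uniform subset. The variance formula for sampling without replacement gives

$$
\operatorname{Var}\Big(\sum_jw_ju_j\Big)=v_1(u_i-\bar u)^2+v_2s_i^2,\qquad v_1=\operatorname{Var}\frac1{1+R},\qquad v_2=\mathbb E\frac{R(n-1-R)}{(n-2)(1+R)^2}.
$$

On the other hand, $V_i=\alpha_1(1-\alpha_1)(u_i-\bar u)^2+(1-\alpha_1)s_i^2$. We compare the coefficients.

By Cauchy–Schwarz and $\alpha_1\le1/(nq)$,

$$
\alpha_1(1-\alpha_1)-v_1=\mathbb E\frac R{(1+R)^2}\ge\frac{(1-\alpha_1)^2}{J}=\frac{(1-\alpha_1)(1-\beta)}{nq}\ge(1-\beta)\alpha_1(1-\alpha_1).
$$

So $v_1\le\beta\alpha_1(1-\alpha_1)$. Next, $\beta=\mathbb E\frac{n-1-R}{(n-1)(1+R)}$. This integrand decreases in $R$, while $R/(1+R)$ increases. Chebyshev's association inequality gives $v_2\le\frac{n-1}{n-2}\beta(1-\alpha_1)$, and the upper bound follows.

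In the same formula for $\beta$, the event $R\ge1$ contributes at most $2v_2$. The event $R=0$ contributes $\Pr(R=0)\le\Pr(R=1)\le4v_2$. Hence $\beta\le6v_2$. ∎

### B.2 The response of the network

**Lemma 5.** *The rational matrix $G$ has no pole in the closed unit disc, and*

$$
\sup_{|z|=1}\|G\|\lesssim\frac\Theta\mu,\qquad\int\|G\|^2\lesssim\frac\Theta{\mu^2},\qquad\max_j\int\|Ge_j\|^2\lesssim\theta+\frac\Theta{n\mu^2}.
$$

**Proof.** $G$ is analytic in the open disc, where $\|aU\|<1$. A uniform bound on the circle minus $\{1\}$ therefore excludes all poles. Let $z=e^{\mathrm i\omega}\ne1$ and $h=|1-z|\asymp|\omega|$.

*Step 1: low frequencies.* Suppose that

$$
|a|\tau h\le\tfrac12\qquad\text{and}\qquad6\min\{\tau,\tau^2h\}\le\mu. \tag{9}
$$

Put $E=\Pi-U$, so that $\|E\|_F\le\tau h$. Write $a^{-1}I-U=a^{-1}I-\Pi+E$ in blocks along $\operatorname{span}(\mathbf 1)\oplus\mathbf 1^\perp$. The lower block $Z=a^{-1}I+E_{22}$ satisfies $\|Z^{-1}\|\le2|a|$. Its Schur complement is

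$$
S=\frac{1-z}{\vartheta z}+E_{11}-E_{12}Z^{-1}E_{21}.
$$

With $S_0=\mu(1-z)/z$, we have

$$
S-S_0=\frac{1-z}{zn^2}\sum_{i,j}\sum_{l=1}^{\tau_{ij}}(z^l-1)-E_{12}Z^{-1}E_{21}.
$$

The two terms have moduli at most $h\min\{2\tau,\tau^2h\}$ and $h\min\{\tau,2\tau^2h\}$. Hence $|S-S_0|\le3h\min\{\tau,\tau^2h\}\le|S_0|/2$.

The blocks of $N$ are $S^{-1}$, $-S^{-1}E_{12}Z^{-1}$, $-Z^{-1}E_{21}S^{-1}$ and $Z^{-1}+Z^{-1}E_{21}S^{-1}E_{12}Z^{-1}$. Since $G=N-\Pi/S_0$, we get

$$
\|G\|\lesssim|a|(1+\tau/\mu)+\mu^{-2}\min\{\tau^2,\tau/h\}.
$$

On the set where (9) holds, therefore,

$$
\sup\|G\|\lesssim1+\frac{\tau^2}{\mu^2},\qquad\int\|G\|^2\lesssim\theta\Big(1+\frac{\tau^2}{\mu^2}\Big)+\frac{\tau^3}{\mu^4}. \tag{10}
$$

If $6\theta\tau\le1$, then (9) holds everywhere, because $|a|h=\vartheta|1-a|\le2\theta$ and $6\tau\le\mu$. The bounds in (10) are then $O(1)$ and $O(\theta)$. By (6), the first two claims follow.

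The remaining case is $\theta=1$ and $\tau>1/6$, which we assume in Steps 2–4. Here $1\le\mu\le25\tau$. Condition (9) holds for $|\omega|\le\omega_0:=\mu/(50\tau^2)$, and (10) suffices on that arc.

*Step 2: one eigenvalue controls the inverse.* For $|z|\le1$, let $A=aU$. List its eigenvalues $\lambda=\lambda_1,\lambda_2,\dots,\lambda_n$ by decreasing modulus. Schur's inequality gives $\sum_l|\lambda_l|^2\le\|A\|_F^2\le1$, so $|\lambda_l|\le2^{-1/2}$ for $l\ge2$. Since $\operatorname{tr}A=a$, we also have $|\sum_{l\ge2}\lambda_l|\le2$.

For $l\ge2$ we have $\log|1-\lambda_l|\ge-\operatorname{Re}\lambda_l-O(|\lambda_l|^2)$. Summing gives $|\det(I-A)|\gtrsim|1-\lambda|$.

By $t\le e^{t-1}$, the squared product of the $n-1$ largest singular values of $I-A$ is at most $\exp(\|I-A\|_F^2-n+1)\le e^4$. The smallest singular value is thus $\gtrsim|1-\lambda|$. Whenever $\lambda\ne1$, this gives

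$$
\|N\|\lesssim|1-\lambda|^{-1}. \tag{11}
$$

*Step 3: locating that eigenvalue.* Return to $|z|=1$. Let $u$ be a unit eigenvector for $\lambda$, and put $\nu=\lambda/a=u^*Uu$. The diagonal entries of $U$ equal $1/n$, and its off-diagonal part has norm at most $(n-1)/n$. Moreover,

$$
1-\operatorname{Re}a\ge\tfrac12|1-a|^2\ge\frac{h^2}8,\qquad1-|a|^2=\frac{\beta h^2}{|1-\beta z|^2}\ge\frac{\beta h^2}4.
$$

Since $\frac1n+\frac{n-1}n\beta=\alpha_1\ge\frac1{1+J}$, we obtain

$$
\operatorname{Re}(1-\lambda)\ge\frac{1-\operatorname{Re}a}n+\frac{n-1}n(1-|a|)\ge\frac{\alpha_1h^2}8\gtrsim\frac{\omega^2}J. \tag{12}
$$

We claim that for every $\omega\ne0$,

$$
|1-\lambda|>|\omega|/30\qquad\text{or}\qquad\operatorname{Re}(1-\lambda)\gtrsim(\omega^2+\tau^{-2})/J. \tag{13}
$$

By (12) and conjugation, we may assume that $0<\omega\le1/(30\tau)\le1/5$ and $|1-\lambda|\le\omega/30$. Put $t=(e^{-\mathrm i\omega}-1)/\vartheta$, so that $\nu=\lambda+t-(1-\lambda)t$. As $1\le1/\vartheta\le4$,

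$$
\operatorname{Im}\nu\le-\omega/2,\qquad1-\operatorname{Re}\nu\le\operatorname{Re}(1-\lambda)+3\omega^2. \tag{14}
$$

Also $|\nu|\ge1/2$, so $Uu=\nu u$ gives $|u_i|\le2/\sqrt n$. Write

$$
\nu=\sum_{i,j}\pi_{ij}e^{\mathrm i\phi_{ij}},\qquad\pi_{ij}=\frac{|u_i||u_j|}n,\qquad\phi_{ij}=\omega\tau_{ij}+\arg u_j-\arg u_i.
$$

The weights $\pi_{ij}$ are symmetric, are at most $4/n^2$, and sum to at most 1. The phases satisfy $\phi_{ij}+\phi_{ji}=\omega(\tau_{ij}+\tau_{ji})\ge0$.

For real $\phi,\phi'$ with $s=\phi+\phi'\ge0$, we have

$$
\sin\phi+\sin\phi'\ge-s\big(|1-e^{\mathrm i\phi}|+|1-e^{\mathrm i\phi'}|\big).
$$

For $s\ge1$ this follows from $|\sin\phi|\le|1-e^{\mathrm i\phi}|$. For $s<1$, the left side equals $2\sin\frac s2\cos(\phi-\frac s2)$, and $\cos(\phi-\frac s2)\ge\cos\frac s2-|1-e^{\mathrm i\phi}|$.

Pairing $(i,j)$ with $(j,i)$ and applying Cauchy–Schwarz now gives

$$
\frac\omega2\le-\operatorname{Im}\nu\le\omega\sum_{i,j}\pi_{ij}(\tau_{ij}+\tau_{ji})|1-e^{\mathrm i\phi_{ij}}|\le4\omega\tau\sqrt{2(1-\operatorname{Re}\nu)}.
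$$

So $1-\operatorname{Re}\nu\ge1/(128\tau^2)$, and (14) yields $\operatorname{Re}(1-\lambda)\ge1/(256\tau^2)$. Together with (12), this proves (13).

By (11) and (13), for $|\omega|\ge\omega_0$ we have $\|G\|\lesssim1/\omega_0+J\tau^2\lesssim J\tau^3/\mu$. This is the first claim.

*Step 4: integrating over frequencies.* Let $H=6+\operatorname{Re}\operatorname{tr}\big(A^2(I-A)^{-1}\big)$. The trace equals $\sum_l\lambda_l^2/(1-\lambda_l)$, which by Step 2 differs from $1/(1-\lambda)$ by at most 6. Therefore

$$
0<\operatorname{Re}\frac1{1-\lambda}\le H\le12+\frac1{1-\|A\|_F}.
$$

The function $H$ is harmonic in the open disc. By (11) and (12), it extends continuously to the circle minus $\{1\}$.

Take $\delta=1/(1+\tau)$ in (8). Then $1-r\asymp1/\tau$ and $H(r)\lesssim\tau^2/\mu^2$. The Poisson formula on smaller circles and Fatou's lemma give

$$
\int\frac{\tau^{-1}H}{\omega^2+\tau^{-2}}\lesssim\int\frac{1-r^2}{|z-r|^2}\,H\le H(r)\lesssim\frac{\tau^2}{\mu^2}.
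$$

Since $\operatorname{Re}\frac1{1-\lambda}=\operatorname{Re}(1-\lambda)/|1-\lambda|^2$, the bounds (11) and (13) imply

$$
\|G\|^2\lesssim\frac1{\omega^2}+\frac{JH}{\omega^2+\tau^{-2}}.
$$

The integral over $|\omega|\ge\omega_0$ is thus $\lesssim1/\omega_0+J\tau^3/\mu^2\lesssim\Theta/\mu^2$. This is the second claim.

*Step 5: columns.* In all cases, (7) gives

$$
G=a\Big(I-\frac\Pi{\vartheta\mu}+GU-\frac z\mu\Pi Q\Big).
$$

On the circle, $\|Ue_j\|=n^{-1/2}$, so $\|Ge_j\|\le|a|+\|G\|/\sqrt n+\|Q\|_F/\mu$. Square, integrate, and use $\bar\tau/\mu^2\le1/\mu\le\theta$. ∎

### B.3 The aggregation noise

Translate so that $x^0=0$. Identify a sequence $(u^k)_{k\ge0}$ with $\sum_ku^kz^k$, and extend it by zero to negative times. Matrices act on the node index. Set

$$
p_i^k=\nabla f_i(x_i^k),\qquad m_i^k=\frac1{1-\beta}\sum_j(w_{ij}^k-P_{ij})\odot y_j^{k-\tau_{ij}}.
$$

All second moments are finite, by induction on $k$. The vectors $\xi_i^k$ and $m_i^k$ are martingale differences and are pairwise orthogonal in $L^2$.

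The recursion (2) reads $x^{k+1}=(1-\theta)x^k+\theta(\mathcal Py)^k+\vartheta m^k$. Solving it and using (7), we obtain

$$
x=N\big(m-\eta(bI+U)g\big)=Nm-\eta ab\,g-\eta(1+ab)NUg,\qquad g=p+\xi. \tag{15}
$$

We use two standard facts about a rational matrix $W$ with no pole in the closed disc. By causality and Parseval's identity, $[Wu]\le\sup_{|z|=1}\|W\|\,[u]$. If the $u_j^k$ are pairwise orthogonal, then

$$
[Wu]^2\le\frac1{nK}\sum_{k<K}\sum_j\mathbb E\|u_j^k\|^2\int\|We_j\|^2. \tag{16}
$$

**Lemma 6.** $[m]^2\lesssim\beta\eta^2\big(\sigma^2+[p]^2+\frac\Theta\mu[Up]^2\big)$.

**Proof.** Define a seminorm $\mathcal D$ by

$$
\mathcal D(u)^2=\frac1{nK}\sum_{k<K}\sum_{i,j}P_{ij}\,\mathbb E\|u_j^{k-\tau_{ij}}-(\mathcal Pu)_i^k\|^2.
$$

Since $P$ is doubly stochastic, $\mathcal D(u)^2\le[u]^2-[\mathcal Pu]^2$. Applying Lemma 4 conditionally to each coordinate gives $(1-\beta)[m]\le\sqrt\rho\,\mathcal D(y)$.

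Let $x'=N(m-\eta(bI+U)\xi)$. We split $y=y'+y''$, where

$$
y'=x'-\eta\xi,\qquad y''=-\eta(1+ab)p-\eta N(1+ab)Up.
$$

*The part $y'$.* We have $x'^{\,k+1}=(1-\theta)x'^{\,k}+\theta(\mathcal Py')^k+\vartheta m^k$ and $x'^{\,0}=0$. Orthogonality and convexity, summed over $k<K$, give

$$
[x']^2\le(1-\theta)[x']^2+\theta[\mathcal Py']^2+\vartheta^2[m]^2.
$$

Also $[y']^2\le[x']^2+\eta^2\sigma^2$. Hence $\mathcal D(y')^2\le\eta^2\sigma^2+(1-\beta)^2[m]^2$.

*The part $y''$.* Fix $z\ne1$ on the circle and $u\in\mathbb C^n$, and let $\chi=N(z)u$. Then $z^{-1}\chi-\vartheta u=(1-\theta)\chi+\theta\mathcal P\chi$. Take squared norms, and use convexity and $\operatorname{Re}\frac1{1-z}=\frac12$. This gives

$$
\|\chi\|^2-\|\mathcal P\chi\|^2\le2(1-\beta)\operatorname{Re}(u^*z^{-1}Nu)\le(2\|G\|+1/\mu)\|u\|^2.
$$

The left side is the squared norm of the array $\big(\sqrt{P_{ij}}(z^{\tau_{ij}}\chi_j-(\mathcal P\chi)_i)\big)_{i,j}$. The map from $u$ to this array is rational in $z$, analytic in the open disc, and bounded on the circle. It therefore has no pole in the closed disc, and Lemma 5 gives $\mathcal D(Nu)^2\lesssim(\Theta/\mu)[u]^2$ for every sequence $u$. Thus

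$$
\mathcal D(y'')^2\lesssim\eta^2\Big([p]^2+\frac\Theta\mu[Up]^2\Big).
$$

Combining the two parts, we get

$$
(1-\beta)[m]\le\sqrt\rho\,\big((1-\beta)[m]+\eta\sigma+\mathcal D(y'')\big).
$$

Since $\rho\le3/4$, the first term on the right can be absorbed on the left. Since $\rho\le2\beta$, the lemma follows. ∎

### B.4 Descent

A bar denotes the average over nodes. Define a virtual model by $v^0=0$ and

$$
v^{k+1}=v^k-\gamma\,\overline{(Up)}{}^{\,k}+\varepsilon^k,\qquad\varepsilon^k=\bar m^k/\mu-\gamma\bar\xi^k.
$$

We regard $v$ as a sequence held by every node. Let $G'=(1+ab)G-\frac{ab}{\vartheta\mu}\Pi$. By (7), we have $(1+ab)N=G'+\frac{(1+b)z}{\mu(1-z)}\Pi$. Substitute this and $U\xi=\Pi\xi-(1-z)Q\xi$ into (15). Since $\gamma=(1+b)\eta/\mu$, the result is

$$
x-v=Gm-\eta(abI+G'U)(p+\xi)+\gamma z\Pi Q\xi. \tag{17}
$$

As $\|G'\|\le4\|G\|+3|a|$, the first two bounds of Lemma 5 also hold for $G'$, by (6) and (7).

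Set

$$
X=[x-v]^2,\qquad Y=[Up-\nabla F(v)]^2,\qquad\Gamma=[\nabla F(v)]^2+Y+L^2X,\qquad\Xi=\gamma^2\Big(\frac{\hat\sigma^2}n+\Theta\Gamma\Big).
$$

Then $\mathcal E_K\le2\Gamma$, $[Up]^2\le2\Gamma$ and $[p]^2\le3(\Gamma+\zeta^2)$. Lemma 6 and (6) give

$$
[m]^2\lesssim\beta\eta^2\Big(\sigma^2+\zeta^2+\frac\Theta\mu\Gamma\Big),\qquad[\varepsilon]^2\le\frac{[m]^2}{n\mu^2}+\frac{\gamma^2\sigma^2}n\lesssim\Xi. \tag{18}
$$

*Disagreement.* In (17), apply (16) to $m$ and $\xi$, and the supremum bound to $p$ and $Up$. Using $\|G'U\|_F\le\|G'\|$, we get

$$
X\lesssim\Big(\theta+\frac\Theta{n\mu^2}\Big)[m]^2+\eta^2\beta^2[p]^2+\gamma^2\Theta^2[Up]^2+\eta^2\sigma^2\Big(\theta\beta^2+\frac\Theta{n\mu^2}\Big)+\frac{\gamma^2\bar\tau\sigma^2}n.
$$

By (6) and (18), this simplifies to

$$
X\lesssim\eta^2\Sigma+\Theta\Xi. \tag{19}
$$

*Staleness.* For every integer $l\ge0$, Cauchy–Schwarz and orthogonality give

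$$
\frac1K\sum_{k<K}\mathbb E\|v^k-v^{k-l}\|^2\le2\gamma^2l^2[Up]^2+2l[\varepsilon]^2\lesssim\gamma^2l^2\Gamma+l\,\Xi. \tag{20}
$$

Averaged over $l=\tau_{ij}$, the right side is $\gamma^2\tau^2\Gamma+\bar\tau\,\Xi\lesssim\Theta\Xi$. Next,

$$
(Up)_i^k-\nabla F(v^k)=\frac1n\sum_j\big(\nabla f_j(x_j^{k-\tau_{ij}})-\nabla f_j(v^k)\big)-\frac1n\sum_{j:\,\tau_{ij}>k}\nabla f_j(x^0).
$$

We bound the first sum by smoothness, inserting $v^{k-\tau_{ij}}$. For the second, $\frac1n\sum_j\|\nabla f_j(x^0)\|^2\le\zeta^2+2L\Delta$. By Cauchy–Schwarz, the second term therefore has squared norm at most $\frac1n\#\{j:\tau_{ij}>k\}\,(\zeta^2+2L\Delta)$. Hence

$$
Y\lesssim L^2(X+\Theta\Xi)+\frac{\bar\tau(\zeta^2+L\Delta)}K. \tag{21}
$$

*Progress.* The vectors $v^k$ and $(Up)^k$ are determined before round $k$, and $\varepsilon^k$ is conditionally centered. Since $L\gamma\le1$, smoothness gives

$$
\mathbb EF(v^{k+1})\le\mathbb E\Big[F(v^k)-\frac\gamma2\|\nabla F(v^k)\|^2+\frac\gamma2\big\|\overline{(Up)}{}^{\,k}-\nabla F(v^k)\big\|^2+\frac L2\|\varepsilon^k\|^2\Big].
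$$

Summing over $k<K$ yields $[\nabla F(v)]^2\le\frac{2\Delta}{\gamma K}+Y+\frac L\gamma[\varepsilon]^2$.

Combine this with (18), (19) and (21). Since $L\gamma\Theta\le1$, we have $L^2\Theta\le L/\gamma$ and $\bar\tau L\lesssim1/\gamma$. We obtain

$$
\Gamma\lesssim\frac\Delta{\gamma K}+\frac{L\gamma\hat\sigma^2}n+L^2\eta^2\Sigma+\frac{\bar\tau\zeta^2}K+L\gamma\Theta\,\Gamma.
$$

For small enough $c$, the last term is absorbed on the left, which proves (3). To get (4) and (5), choose

$$
\gamma=\min\Big\{\frac c{L\Theta},\ \sqrt{\frac{n\Delta}{L\hat\sigma^2K}},\ \Big(\frac\Delta{L^2\mu^2\Sigma K}\Big)^{1/3}\Big\}.\qquad∎
$$

## Appendix C. Proof of Theorem 2

Here $\theta=1$ and $d=1$. Let $B=z\mathcal P$, and recall that $1+\bar\tau\le\mu\le4(1+\bar\tau)$.

**Lemma 7 (Small steps are slow).** *If $K\ge(1+\tau)^2$, then for every $\eta>0$ there is a noiseless problem with identical losses on which $\mathcal E_K\gtrsim\min\{L\Delta,\ \Delta\mu/(\eta K)\}$.*

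**Proof.** Take $f_i(x)=\ell x^2/2$ and $x^0=\sqrt{2\Delta/\ell}$, where $\ell=\min\{L,c_0\mu/(\eta K)\}$ and $c_0\le1/4$ is a small constant. Then $\eta\ell\le1$, so all iterates lie in $[0,x^0]$.

The non-negative sequence $u_i^k=1-\mathbb Ex_i^k/x^0$ satisfies $u\le B\big(u+\eta\ell\mathbf 1/(1-z)\big)$ coefficientwise. We evaluate this at $r=1/(1+1/K)$. By (8),

$$
1-\|B(r)\|\ge(1-\beta)\big(1-\|rU(r)\|_F\big)\gtrsim\mu/K.
$$

Hence $\|u(r)\|\lesssim\sqrt n\,\eta\ell K^2/\mu$. Since $r^K\ge1/e$, the average of $u_i^k$ over $i$ and $k<K$ is $O(c_0)$. For small $c_0$ it is at most $1/2$. Jensen's inequality then gives $\mathcal E_K\ge\ell^2(x^0)^2/4=\ell\Delta/2$. ∎

Our second problem has $f_i(x)=Lx^2/2+h_ix$, $x^0=0$, and independent uniform errors $\xi_i^k=\pm\sigma$. We take $\lfloor n/2\rfloor$ of the $h_i$ equal to $\zeta$, as many equal to $-\zeta$, and any remaining one equal to zero. Then $\mathcal E_K=L^2[x]^2$.

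**Lemma 8 (Large steps are noisy).** *Let $V=\alpha_1\sigma^2+\beta\zeta^2$. For large enough absolute constants $C$ and $C_1$, this problem has the following properties.*

1. *If $K\ge C(1+\tau)^2$, then $\mathcal E_K\gtrsim\min\{1,L^2\eta^2\}\,V$.*
2. *If $C_1\mu/K\le L\eta\le1/2$, then $\mathcal E_K\gtrsim L\eta\hat\sigma^2/(n\mu)$.*

**Proof.** For $n\ge3$ we have $s_i^2(h)\ge\big(\frac{n-2}{n-1}-\frac1{(n-1)^2}\big)\zeta^2\ge\zeta^2/4$. For $n=2$ we have $\beta=0$, and the terms in $\zeta$ can be ignored. Since $s_i$ is a seminorm,

$$
s_i^2(u)\ge\tfrac12s_i^2(u')-\tfrac2n\|u-u'\|^2\qquad\text{for all }u,u'\in\mathbb R^n. \tag{22}
$$

Put $\kappa=1-L\eta$.

*Part 1.* Let $\psi_i^k=\sum_{j:\tau_{ij}\le k}w_{ij}^k(h_j+\xi_j^{k-\tau_{ij}})$. By (2),

$$
\eta\psi_i^k=\kappa\sum_jw_{ij}^kx_j^{k-\tau_{ij}}-x_i^{k+1}.
$$

Jensen's inequality and the double stochasticity of $P$ give

$$
\frac{\eta^2}{nK}\sum_{k\le K-2}\sum_i\mathbb E(\psi_i^k)^2\le(2+L\eta)^2[x]^2.
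$$

Let $t_i^k=\frac1n\#\{j:\tau_{ij}>k\}$. We have $\sum_j\mathbb Ew_{ij}^2=\alpha_1$. By symmetry and $w_{ij}\le w_{ii}$, we also have $\mathbb Ew_{ij}^2\le\alpha_1/n$ for $j\ne i$. With Lemma 4 and (22), this gives

$$
\mathbb E(\psi_i^k)^2\ge\alpha_1\sigma^2(1-t_i^k)+\frac{\beta\zeta^2}6\Big(\frac18-2t_i^k\Big).
$$

The average of $t_i^k$ over $i$ and $k\le K-2$ is at most $\bar\tau/(K-1)\le1/32$. Part 1 follows.

*Part 2.* We have

$$
x-\mathbb Ex=\sum_{t\ge0}\kappa^tB^t\big((1-\beta)zm-\eta B\xi\big).
$$

Consider the Markov chain that moves from $j$ to $i$ with probability $P_{ij}$, taking time $1+\tau_{ij}$. The coefficients of $B^te_j$ are the joint law of its position and elapsed time after $t$ moves from $j$.

Let $t_0=\lceil1/(L\eta)\rceil$, so that $\kappa^{t_0}\ge1/8$. From a uniform start, $t_0$ moves take expected time at most $t_0\mu$. Call $j$ *good* if, from $j$, they take expected time at most $2t_0\mu$. At least half of the nodes are good.

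For a good $j$, Markov's inequality shows that $\sum_{t=1}^{t_0}B^te_j$ puts mass at least $t_0/2$ on times in $[1,4t_0\mu]$. There are at most $4nt_0\mu$ such coefficients, so their squares sum to at least $t_0/(16n\mu)$. All coefficients are non-negative, and $4t_0\mu+1\le K/2$ for large $C_1$. By orthogonality,

$$
[x]^2\gtrsim\frac{t_0}{n\mu}\cdot\frac1{nK}\sum_{j\text{ good}}\ \sum_{k<K/2}\big(\eta^2\sigma^2+\mathbb E(m_j^k)^2\big). \tag{23}
$$

It remains to bound $m$ from below. Let $y^*=-\eta h/(1-\kappa\beta)$, and set $\delta_i^k=\mathbb Ey_i^k-y_i^*$ for all $k\in\mathbb Z$. For $k<0$ we have $|\delta_i^k|\le4\eta\zeta$. For $k\ge0$ we have $\delta_i^k=\kappa\sum_jP_{ij}\delta_j^{k-1-\tau_{ij}}$.

By Jensen's inequality, $S=\sum_{0\le k<K}\sum_i(\delta_i^k)^2$ satisfies $S\le\kappa S+16n\mu\eta^2\zeta^2$. So $S\le16nK\eta^2\zeta^2/C_1$. Lemma 4, the convexity of $s_i^2$, and (22) give

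$$
\mathbb E(m_i^k)^2\ge\frac\beta6\Big(\frac{\eta^2\zeta^2}8-\frac2n\sum_j(\delta_j^{k-\tau_{ij}})^2\Big).
$$

Over all $i$ and $k<K$, the subtracted sums total at most $2S+32n\bar\tau\eta^2\zeta^2\lesssim nK\eta^2\zeta^2/C_1$. For large $C_1$, the double sum in (23) is therefore $\gtrsim nK\eta^2\hat\sigma^2$. Part 2 follows. ∎

**Proof of Theorem 2.** Put $\Psi_0=L\Delta\mu/K\le\Psi$. Since $\alpha_1\ge\max\{1/n,\beta\}$, both $\hat\sigma^2/n$ and $\beta(\sigma^2+\zeta^2)$ are at most $V$. Thus $\Psi\le\sqrt{\Psi V}+\Psi^{2/3}V^{1/3}$, which forces $V\ge\Psi/8$. We distinguish three ranges of $\eta$.

- If $L\eta>1/2$, Lemma 8(1) gives an error $\gtrsim V\gtrsim\Psi$.
- If $L\eta<C_1\mu/K$, Lemma 7 gives an error $\gtrsim L\Delta\ge\Psi$.
- Otherwise, the two lemmas give a worst-case error of order at least $\max\{\Psi_0/(L\eta),\ L\eta\hat\sigma^2/(n\mu),\ L^2\eta^2V\}$. Taking weighted geometric means, this is at least $\sqrt{\Psi_0\hat\sigma^2/(n\mu)}$ and at least $\Psi_0^{2/3}V^{1/3}$. It is therefore at least $\Psi/2$. ∎

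## Appendix D. Proof of Theorem 3

With $J=n-1$, identical losses and no noise, all nodes hold the same model. The recursion (2) becomes

$$
x^k=\frac1ny^{k-1}+\frac{n-1}ny^{k-D},\qquad y^k=x^k-\eta\nabla F(x^k)\qquad(k\ge0), \tag{24}
$$

with $y^k=x^0$ for $k<0$. We first take $\eta=1$ and write $x=(s,u)\in\mathbb R\times\mathbb C$, with $x^0=(1,0)$. The coordinate $u$ will rotate forever. The coordinate $s$ acts as a clock that lets us start the rotation.

**The frequency.** For $\omega\in[\frac{2\pi}{D+1},\frac{2\pi}D]$, let $\epsilon=2\pi-\omega D\in[0,\omega]$. By the intermediate value theorem, we can choose $\omega$ with $(n-1)\sin\epsilon=\sin\omega$. Then

$$
\phi=\frac1ne^{-\mathrm i\omega}+\frac{n-1}ne^{-\mathrm i\omega D}
$$

is real and lies in $[1/2,1)$. Since $1-\cos\epsilon\le\sin^2\epsilon$, we have $1-\phi\le\frac{\omega^2}{2n}+\frac{\omega^2}{n(n-1)}\le\frac{3\omega^2}{2n}$. Hence

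$$
0<\ell:=\frac1\phi-1\le\frac{120}{nD^2}<1.
$$

**The cycle.** For a small $r>0$, define

$$
W(u)=\frac{\ell r^2\big(1+\cos(|u|/r)\big)}{\sin1}.
$$

This function is non-negative and $2\ell$-smooth, and $\nabla W(u)=-\ell u$ when $|u|=r$.

Set $\tilde u^k=(1+\ell)re^{\mathrm i\omega k}$ for $k\ge0$ and $\tilde u^k=0$ for $k<0$. Let $u^k=\frac1n\tilde u^{k-1}+\frac{n-1}n\tilde u^{k-D}$. For $k\ge D$ we have $u^k=re^{\mathrm i\omega k}$. The defect $c_k=u^k-\tilde u^k-\nabla W(u^k)$ therefore vanishes for $k\ge D$. For $k<D$ it is $O(r)$.

**The clock.** Let $s^k$ and $\tilde s^k$ be the sequences $x^k$ and $y^k$ that (24) produces for the loss $\ell s^2/2$ from $s^0=1$. We have $\tilde s^0<\tilde s^{-1}$ and

$$
s^{k+1}-s^k=\tfrac1n(\tilde s^k-\tilde s^{k-1})+\tfrac{n-1}n(\tilde s^{k+1-D}-\tilde s^{k-D}).
$$

By induction, $(s^k)_{k\ge0}$ is strictly decreasing. For each $0\le k<D$, we can thus choose a smooth compactly supported function $\psi_k$ that equals 1 near $s^k$ and vanishes near every other $s^l$. Also choose a smooth compactly supported function $\chi$ that equals 1 on the unit disc. None of these choices depends on $r$.

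**The loss.** Define

$$
F(s,u)=\frac\ell2s^2+W(u)+\chi(u)\sum_{k=0}^{D-1}\psi_k(s)\langle c_k,u\rangle.
$$

The last term and its first two derivatives tend to zero uniformly as $r\to0$. Fix $r=r(n,D)<1/4$ so small that $F$ is $3\ell$-smooth and $F(x^0)-\inf F\le\ell$.

By construction, $\nabla F(s^k,u^k)=(\ell s^k,\ u^k-\tilde u^k)$ for all $k\ge0$. So $(s^k,u^k)$ is the trajectory of (24), and $\|\nabla F(x^k)\|\ge\ell r$ for $k\ge D$.

For a general $\eta\ge360/(LnD^2)$, take $F_\eta(x)=(t^2/\eta)F(x/t)$ with $t^2=\eta\Delta/\ell$, and start from $tx^0$. This loss is $L$-smooth and has initial gap at most $\Delta$. Its iterates are $tx^k$, and

$$
\|\nabla F_\eta(tx^k)\|^2\ge\ell r^2\Delta/\eta\qquad(k\ge D). \tag{25}
$$

This proves part 1.

**All step sizes.** On this network $\mu\asymp\tau\asymp D$ and $J\asymp n$, so the upper bound in part 2 is (4). For the lower bound, let $M=n(1+\sqrt{nD^3})$ and $K\ge nD^3$.

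- If $L\eta\le360/(nD^2)$, Lemma 7 gives $\mathcal E_K\gtrsim L\Delta nD^3/K$.
- If $360/(nD^2)\le L\eta\le M$, then (25) gives $\mathcal E_K\ge\ell r^2L\Delta/(2M)$. This exceeds $L\Delta nD^3/K$ once $K\ge K_0(n,D)$.
- If $L\eta>M$, take $F=Lx^2/2$ and $x^0=\sqrt{2\Delta/L}$. Then $x^1=(1-L\eta/n)x^0$, and this iterate alone gives $\mathcal E_K\ge2L\Delta nD^3/K$. ∎

## Appendix E. Discussion of the earlier guarantee

**The balance condition.** Let $K_j=\max_ik_{ji}$ and $T=\sum_jK_j$. Assumption 4 of [2] requires

$$
(T-n)\Big(\frac{(\alpha n)^2}T+\alpha_1^2\Big)<1.
$$

Since $\alpha_1\ge1/(J+1)$, it forces $T-n<(J+1)^2$. For $n=60$ and $J=6$ we have $\alpha_1\approx0.164$ and $\alpha n\approx0.851$. At $T-n=30$, the left side is about $1.04$, so the condition fails.

The condition also implies $\tau\le(T-n)/\sqrt n\le(J+1)^2/\sqrt n$. For $J=O(\log n)$, it thus confines (1) to a regime in which $\mu$ and $\Theta$ are $O(1)$.

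**The window average.** The bound (1) is stated at $\tilde x^k=\frac1T\sum_j\sum_{l=1}^{K_j}x_j^{k-l}$. Let $D=\max_jK_j$. Since $T\ge n$, Jensen's inequality together with (19) and (20) gives

$$
[\tilde x-v]^2\lesssim DX+\gamma^2D^2\Gamma+D\,\Xi\lesssim D\eta^2\Sigma+D(D+\Theta)\,\Xi.
$$

Use the tuned step size and fix all parameters except $K$. If $\hat\sigma>0$, then $\gamma^2=O(1/K)$. If $\hat\sigma=0$, then $\Sigma=0$ and $\Gamma=O(1/K)$. In both cases the right side is $O(1/K)$. Since $[\nabla F(\tilde x)]^2\le2\Gamma+2L^2[\tilde x-v]^2$, the claim in Remark 2 follows.

**The last term.** Our proofs start from the aggregation rule in Eq. (1) of [2] and use none of that paper's estimates. In particular, we do not use the window matrix in its Eq. (2), whose shift rows carry a factor $1/(1+R)$ and so need not sum to one. We do not claim that the last term of (4) is always below the last term of (1). Theorem 3 shows that, at the nodes' own models, its dependence on the delay cannot be improved in general.
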